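# Optimality of proximal level methods for affine variational inequalities and bilinear saddle-point problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kiwiel's proximal level methods solve monotone variational inequalities and convex-concave saddle-point problems to accuracy $\epsilon$ in at most $4\nu^2+1$ oracle calls. Here $\nu=DL/\epsilon$, $D$ is the diameter of the feasible set, and $L$ bounds the operator on that set. We study how much can be saved when the operator is affine, in the worst case over compact convex feasible sets. For skew-symmetric operators, and in particular for bilinear games, a level method with prescribed $\epsilon$ and three stored linearizations needs at most $\nu^2/4+3/2$ calls. In sufficiently high dimension every method, deterministic or randomized, needs at least $\nu^2/4-1$ calls. For monotone affine operators in dimension $N\ge2$ and $\nu>2$, the deterministic complexity is $\min\{\nu^2,(N\nu^2)^{1/3},N\}$ up to a factor $O((\ln N)^{1/3})$.

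## 1 Introduction

This paper concerns the number of operator evaluations needed for the variational inequality

$$\text{find}\quad x^*\in S\quad\text{such that}\quad\langle\Psi(x),x-x^*\rangle\ge0\quad\forall x\in S\tag{1.1}$$

when $\Psi$ is affine. We assume that $S\subset\mathbb R^N$ is compact and convex with Euclidean diameter $D>0$, that $\Psi(x)=Ax+b$ is monotone on $S$, and that $|\Psi|\le L$ on $S$. We call $\Psi$ *skew* if $A^T=-A$.

A method is given $S$, $L$ and an accuracy $\epsilon>0$. It learns about $\Psi$ only through *calls*, each of which returns $\Psi$ at one point; all other computation is free. It must produce an $\epsilon$-*solution*, that is, a point $x\in S$ with

$$f(x):=\max_{z\in S}\langle\Psi(z),x-z\rangle\le\epsilon .$$

We write $\nu=DL/\epsilon$.

Kiwiel [Kiw92, Theorem 6.3 and §7], building on [LNN95], showed that level methods with bounded storage need at most $4\nu^2+1$ calls for any bounded monotone operator. The order $\nu^2$ is optimal for subgradients of nonsmooth functions [NYu83]. For affine operators one might expect the order $\nu$ instead. This order is attained when $S$ is a ball, since then $\|A\|\le2L/D$ and the prox-method of [Nem04] applies. It is also attained on every $S$ when $A$ is symmetric, by the conditional gradient method [FrW56].

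We show that the expectation fails in general. For skew operators, the number $k$ of calls that is necessary and sufficient over all $N$ and $S$ satisfies

$$\nu^2/4-1\le k\le\nu^2/4+3/2.\tag{1.2}$$

The upper bound is attained by Kiwiel's iteration with a frozen level and with aggregation at every second step. The lower bound holds for randomized methods, on a polytope of sufficiently high dimension that is known to the method. Thus no method improves the dimension-free guarantee of this level method by more than two calls. The same holds for bilinear saddle-point problems.

We also find the dimensions in which the order $\nu^2$ can be improved. Let $K(N,\nu)$ be the least $k$ such that, for every $S\subset\mathbb R^N$ and $L$, some deterministic method solves all monotone affine problems to accuracy $DL/\nu$ in $k$ calls. For $N\ge2$,

$$K(N,\nu)\le\min\{\,\nu^2/2+1,\ 11(N\nu^2)^{1/3}+2,\ N+1\,\},\tag{1.3a}$$

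$$K(N,\nu)\ge\tfrac1{200}\min\{\,\nu^2,\ (N\nu^2/\ln N)^{1/3},\ N\,\}-1.\tag{1.3b}$$

Up to a logarithm, therefore, deterministic methods can beat the order $\nu^2$ exactly when $N\ll\nu^4$.

The earlier lower bounds for linear problems that we know give at most the order $\nu$. Those of Nemirovsky [Nem92] and Ouyang and Xu [OuX21] are expressed through $\|A\|$. A bound of order $\epsilon^{-2}$ for a restricted class of methods is stated in [YJS26], using an operator with Lipschitz constant $1/\epsilon$; for an affine operator on a ball, such a scaling enlarges $L$ as well. For games involving a simplex, with their own normalization, the complexity is $\epsilon^{-2/3}$ up to logarithms [KoS24, KOS26]; see [WuF26] for randomized methods.

Our hard operator is a tridiagonal chain chosen orthogonally to the queries, as in [Nem92, OuX21, KoS24]. The new ingredient is a feasible set on which this operator is small, but which does not disclose the solution. We also use the barrier argument of [BSS12] and the truncated likelihood argument of [SER18]. The middle term of (1.3a) combines a change of metric with known ideas: inexact proximal steps followed by projections [SoS99], and learning a matrix in the Frobenius norm [JiM24, KOS25].

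The level method is stated in §2 and analyzed in §3. In §4 it is modified to exploit the dimension. Lower bounds for deterministic and randomized methods are proved in §5 and §6. Saddle-point problems are treated in §7, and §8 lists what remains open.

Our notation is as follows. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The unit ball is $\mathbb B$, the semidefinite order is $\preceq$, co denotes the convex hull, and $1{:}k$ stands for $1,\dots,k$. The projection $P_C$ on a closed convex set $C$ satisfies

$$|x-z|^2\ge|P_C(z)-z|^2+|x-P_C(z)|^2\quad\forall x\in C.\tag{1.4}$$

## 2 The level algorithm

The method stores a bundle of pairs $(h,y)$, where $h$ is an affine function, $y\in S$, and

$$h(x)\le\langle\Psi(x),x-y\rangle\quad\forall x\in S.\tag{2.1}$$

By monotonicity, $h=\langle\Psi(y),\cdot-y\rangle$ gives such a pair. Convex combinations of pairs also satisfy (2.1).

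**Algorithm 2.1**

**Step 0** (*Initialization*). Let $x^1$ be the center of the smallest ball containing $S$. Start with an empty bundle and $k=1$.

**Step 1** (*Trial point*). Set $y^k=x^k$.

**Step 2** (*Evaluation*). Add the pair $(f^k,y^k)$ to the bundle, where $f^k=\langle\Psi(y^k),\cdot-y^k\rangle$. Let $\check f^k$ be the maximum of the stored functions.

**Step 3** (*Stopping test*). If $\min_S\check f^k\ge-\epsilon$, find a convex combination $(h,y)$ of the stored pairs with $\min_Sh\ge-\epsilon$, and return $y$.

**Step 4** (*Projection*). Let $x^{k+1}$ be the projection of $x^1$ on $\{x\in S:\check f^k(x)\le-\epsilon\}$.

**Step 5** (*Aggregation*). If $k$ is even, replace the bundle by one convex combination $(h,y)$ of its pairs such that $x^{k+1}$ is the projection of $x^1$ on $\{x\in S:h(x)\le-\epsilon\}$. In either case, increase $k$ by 1 and return to Step 1.

This is Algorithm 7.2 of [Kiw92] with aggregation, except that the level is frozen and aggregation is done only at even iterations. The bundle never holds more than three pairs.

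The combination in Step 3 exists by the minimax theorem, and (2.1) shows that the returned point is an $\epsilon$-solution. If the method does not stop, then the subproblem of Step 4 satisfies Slater's condition. Its Lagrange multipliers, normalized to sum to one, give the combination in Step 5. If they all vanish, then $x^{k+1}=x^1$ and any combination will do.

The center $x^1$ belongs to $S$ by (1.4), and Jung's theorem gives

$$|x-x^1|^2\le D^2/2\quad\forall x\in S.\tag{2.2}$$

## 3 Convergence

Let $\rho_k=|x^k-x^1|^2$. The following variant of [Kiw92, Lemma 3.2] does not depend on how $y^k\in S$ is chosen.

**Lemma 3.1.** *If the method does not stop at iteration $k$, then $\rho_{k+1}\ge\rho_k+|x^{k+1}-x^k|^2$. If in addition $k$ is even, then $\rho_{k+1}\ge\rho_{k-1}+|x^{k+1}-x^{k-1}|^2$.*

**Proof.** Let $C^k$ consist of the points of $S$ at which all functions stored at the start of iteration $k$ are at most $-\epsilon$; thus $C^1=S$. We have $x^k=P_{C^k}(x^1)$ and $x^{k+1}\in C^k$. For even $k$ nothing is discarded at iteration $k-1$, so $C^k\subset C^{k-1}$. Both claims follow from (1.4). □

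For a skew operator, two consecutive steps make progress along the same vector.

**Theorem 3.2.** *Algorithm 2.1 returns an $\epsilon$-solution after at most $\nu^2/2+1$ calls. If $\Psi$ is skew, it does so after at most $\nu^2/4+3/2$ calls.*

**Proof.** Suppose the method does not stop at iteration $k$. For $j=1{:}k$, Step 4 gives

$$\langle\Psi(x^j),x^{j+1}-x^j\rangle\le-\epsilon,\tag{3.1}$$

so $|x^{j+1}-x^j|\ge\epsilon/L$. By Lemma 3.1 and (2.2), $k\le\nu^2/2$.

If $\Psi$ is skew, then $\langle\Psi(x^j)-\Psi(x^{j-1}),x^j-x^{j-1}\rangle=0$. Adding (3.1) for $j-1$ and $j$ therefore yields

$$\langle\Psi(x^j),x^{j+1}-x^{j-1}\rangle\le-2\epsilon,\qquad j=2{:}k.$$

Hence $\rho_{j+1}\ge\rho_{j-1}+4\epsilon^2/L^2$ for even $j\le k$. Using the one-step bound for the last step when $k$ is odd, we obtain $(2k-1)\epsilon^2/L^2\le\rho_{k+1}\le D^2/2$. Thus $k\le\nu^2/4+1/2$. □

## 4 A modification for moderate dimensions

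In this section we may assume that $S$ has interior points. Otherwise we work in its affine hull and project $\Psi$ on the parallel subspace, which preserves $f$ and the bound $L$. Monotonicity then means that $A$ belongs to the closed convex cone $\mathcal M=\{B:B+B^T\succeq0\}$.

The first step is a change of metric, based on the optimal design argument of [KiW60].

**Lemma 4.1.** *There is a matrix $Q\succ0$, depending only on $S$, such that $Q^{1/2}S$ has diameter at most $\sqrt2$ and $\|Q^{-1/2}AQ^{-1/2}\|_F^2\le4ND^2L^2$.*

**Proof.** Let $\Sigma\succ0$ maximize $\ln\det$ over $\operatorname{co}\{dd^T:d\in S-S\}$. The optimality condition reads $d^T\Sigma^{-1}d\le N$ for all $d\in S-S$. Put $Q=I/D^2+\Sigma^{-1}/N$. Then $d^TQd\le2$ on $S-S$. Moreover, $Q^{-1}\preceq D^2I$, $Q^{-1}\preceq N\Sigma$, and $|Ad|\le2L$ on $S-S$. Therefore

$$\operatorname{tr}(Q^{-1}AQ^{-1}A^T)\le ND^2\operatorname{tr}(A\Sigma A^T)\le4ND^2L^2.\qquad\square$$

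Replace $S$ by $Q^{1/2}S$ and $\Psi$ by $Q^{-1/2}\Psi(Q^{-1/2}\cdot)$. This preserves the values of $f$. Keeping the original value of $\nu$, we now have

$$\operatorname{diam}(S)\le\sqrt2,\qquad\|A\|_F^2\le4\epsilon^2T^3,\qquad\text{where }T=(N\nu^2)^{1/3}.\tag{4.1}$$

Run Algorithm 2.1 on the transformed problem with $\gamma=4\epsilon T$, $B_1=0$ and the following replacement for Step 1.

**Step 1′** (*Trial point from a linear model*). Evaluate $\Psi(x^k)$ and find $y^k\in S$ such that

$$\langle\Psi(x^k)+(B_k+\gamma I)(y^k-x^k),\,x-y^k\rangle\ge0\quad\forall x\in S.\tag{4.2}$$

Evaluate $\Psi(y^k)$, and set $d_k=y^k-x^k$ and $r_k=\Psi(y^k)-\Psi(x^k)-B_kd_k$. If $d_k=0$, let $B_{k+1}=B_k$. Otherwise let $B_{k+1}$ be the Frobenius projection of $B_k+r_kd_k^T/|d_k|^2$ on $\mathcal M$.

Problem (4.2) is strongly monotone, so it has a unique solution. Finding it requires no calls.

**Theorem 4.2.** *The modified method returns an $\epsilon$-solution after at most $11(N\nu^2)^{1/3}+2$ calls.*

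**Proof.** (i) Since $r_k=(A-B_k)d_k$ and $A\in\mathcal M$, for $d_k\ne0$ we have

$$\|A-B_{k+1}\|_F^2\le\|(A-B_k)(I-d_kd_k^T/|d_k|^2)\|_F^2=\|A-B_k\|_F^2-|r_k|^2/|d_k|^2 .$$

By (4.1), at most $4\|A\|_F^2/\gamma^2\le T$ iterations have $|r_k|>\gamma|d_k|/2$.

(ii) Consider a nonterminal iteration with $|r_k|\le\gamma|d_k|/2$, and put $g=\gamma d_k-r_k$. The first argument of the inner product in (4.2) equals $\Psi(y^k)+g$. Taking $x=x^{k+1}$ and using $f^k(x^{k+1})\le-\epsilon$, we get $\langle g,x^{k+1}-y^k\rangle\ge\epsilon$. In particular $d_k\ne0$, and

$$\tfrac32\gamma|d_k|\,|x^{k+1}-x^k|\ge\langle g,x^{k+1}-x^k\rangle\ge\epsilon+\gamma|d_k|^2/2\ge\sqrt{2\epsilon\gamma}\,|d_k| .$$

Thus $|x^{k+1}-x^k|^2\ge8\epsilon/(9\gamma)$. By Lemma 3.1, (2.2) and (4.1), these squares sum to at most 1. Hence there are at most $4.5T$ such iterations.

In total there are at most $5.5T+1$ iterations, each using two calls. □

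Calls at $N+1$ affinely independent points determine $\Psi$, after which no further calls are needed. Together with Theorems 3.2 and 4.2, this proves (1.3a).

## 5 Lower bounds for deterministic methods

For use in §7 we allow methods more freedom. A $(k,q)$-*method* works in $k$ rounds. In each round it evaluates $\Psi$ simultaneously at $q$ points of $\mathbb R^N$, and at the end it returns $q$ points of $S$. We put $m=k+1$ and regard the returned points as the points of round $m$.

For a matrix $V=[v_1,\dots,v_m]$ define

$$M_t=\sum_{j=2}^t(v_{j-1}v_j^T-v_jv_{j-1}^T),\qquad\Psi_V(x)=M_mx-v_1.\tag{5.1}$$

The operator $\Psi_V$ is skew. If $x$ is orthogonal to $v_t,\dots,v_m$, then $\Psi_V(x)=M_tx-v_1$, which involves only $v_1,\dots,v_t$.

Let $e_1,\dots,e_m$ be the coordinate vectors of $\mathbb R^m$, let $e_0=e_{m+1}=0$, and put $c^i=e_1+\dots+e_i$, with $c^0=0$. Define $J$ by $(Ja)_j=a_{j+1}-a_{j-1}$, where $a_0=a_{m+1}=0$. Then $\|J\|\le2$ and

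$$\Psi_V(x)=V(JV^Tx-e_1),\qquad Jc^i-e_1=-e_i-e_{i+1}\quad\text{for }i=0{:}m.\tag{5.2}$$

In particular,

$$V^Tz^*=c^m\quad\Longrightarrow\quad\langle\Psi_V(z^*),x-z^*\rangle=1-\langle v_m,x\rangle\quad\forall x.\tag{5.3}$$

Suppose for the moment that $V$ has orthonormal columns. On the ball of radius $|z^*|=\sqrt m$, the operator reaches a size of order $\sqrt m$. By (5.2), however, its norm is at most $\sqrt2$ on the convex hull of the partial sums $v_1+\dots+v_i$. That hull cannot serve as $S$, because it would disclose $V$. We therefore hide the chain in a tree, so that every wrong branch looks to the operator like a partial sum.

Until Corollary 5.5 we assume that

$$\delta:=10\sqrt{m(q+\ln N)/N}\le1/10.\tag{5.4}$$

Take the rooted tree of depth $m$ in which every internal node has $W=N^2$ children. Attach to each node other than the root an independent Gaussian vector in $\mathbb R^N$ with mean zero and covariance $I/N$. A *path* runs from the root to a leaf, and so carries $m$ vectors.

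**Lemma 5.1.** *With probability at least $1-3/N$ the following statements hold.*

(a) *For any two paths, the matrix $Z$ whose columns are the vectors at the nodes of their union satisfies $\|Z^TZ-I\|\le\delta$.*

(b) *For each internal node, the average of $uu^T$ over the vectors $u$ of its children is $\preceq(9/N)I$.*

**Proof.** We use the following fact [DaS01, Theorem II.13]. With probability at least $1-2\exp(-t^2/2)$, all singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$.

For (a) take $t^2=10m\ln N$. There are $N^{4m}$ pairs of paths, and $Z$ has at most $2m$ columns. Except with probability $2N^{-m}$, all singular values of every $Z$ lie within $(\sqrt{2m}+t)/\sqrt N\le0.46\delta$ of 1. This implies (a).

For (b) take $n_1=W$, $n_2=N$ and $t=\sqrt W$, so that the largest singular value is at most $3\sqrt W$. There are fewer than $W^m$ internal nodes, and $2W^m\exp(-W/2)\le1/N$ by (5.4). □

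Fix a tree with properties (a) and (b). For a path $\tau$, let $U_\tau$ be the $N\times m$ matrix of its vectors in order of depth, and let $p_\tau$ be their sum. Choose a polytope $C$ with $2.7\,\mathbb B\subset C\subset3\,\mathbb B$, and set

$$S=\operatorname{co}\{p_\tau:\tau\text{ is a path}\}+\delta\sqrt m\,C,\qquad L_0=\sqrt2\,(1+12\delta\sqrt m).\tag{5.5}$$

**Lemma 5.2.** *The polytope $S$ lies in $2\sqrt m\,\mathbb B$ and has diameter $D\le(1+6\delta)\sqrt{2m}$. If $\|V-U_\sigma\|\le\delta$ for some path $\sigma$, then $|\Psi_V|\le L_0$ on $S$, and $V^Tz^*=c^m$ for some $z^*\in S$.*

**Proof.** By (a), $|p_\tau|\le(1+\delta)\sqrt m$ and $|p_\tau-p_{\tau'}|\le(1+\delta)\sqrt{2m}$. The first assertion follows.

Let $\tau$ share exactly $i$ nonroot nodes with $\sigma$. With $Z$ as in (a), we have $p_\tau=Z\chi$ for a 0–1 vector $\chi$ with $m$ ones, and $|Z^Tp_\tau-\chi|\le\delta\sqrt m$. Keeping the rows that belong to $\sigma$ gives $|U_\sigma^Tp_\tau-c^i|\le\delta\sqrt m$. Hence

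$$|V^Tp_\tau-c^i|\le2.1\,\delta\sqrt m.\tag{5.6}$$

The singular values of $V$ lie in $[1-2\delta,1+2\delta]\subset[0.8,1.2]$. For $x\in p_\tau+\delta\sqrt m\,C$ we thus have $|V^Tx-c^i|\le5.7\,\delta\sqrt m$, and (5.2) gives

$$|\Psi_V(x)|\le(1+2\delta)(\sqrt2+11.4\,\delta\sqrt m)\le L_0 .$$

This bound extends to $S$ by convexity.

Finally, by (5.6) with $\tau=\sigma$, the system $V^Tw=c^m-V^Tp_\sigma$ has a solution with $|w|\le(2.1/0.8)\delta\sqrt m<2.7\,\delta\sqrt m$. Take $z^*=p_\sigma+w$. □

We shall make the vectors of one path exactly orthogonal to the queries. The spectral norm of this perturbation is controlled by the upper barrier argument of [BSS12], whose short proof we include.

**Lemma 5.3.** *Let $\alpha>0$, and let a symmetric matrix $X$ satisfy $X\prec\beta I$ and $\operatorname{tr}(\beta I-X)^{-1}\le1/(2\alpha)$. Suppose that the average of $aa^T$ over a finite family of vectors $a$ is $\preceq\alpha I$. Then, for some member $a$, both hypotheses remain true with $X+aa^T$ and $\beta+2\alpha$ in place of $X$ and $\beta$.*

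**Proof.** Put $Y=((\beta+2\alpha)I-X)^{-1}$ and $\Delta=\operatorname{tr}(\beta I-X)^{-1}-\operatorname{tr}Y$. Then $\Delta\ge2\alpha\operatorname{tr}Y^2$ and $\operatorname{tr}Y<1/(2\alpha)$. By averaging, some $a$ satisfies $a^TY^2a/\Delta+a^TYa<1$. Since $a^TYa<1$, we have $X+aa^T\prec(\beta+2\alpha)I$. By the Sherman–Morrison formula, the new trace is

$$\operatorname{tr}Y+\frac{a^TY^2a}{1-a^TYa}\le\operatorname{tr}Y+\Delta\le\frac1{2\alpha}.\qquad\square$$

**Theorem 5.4.** *Under (5.4), the data (5.5) satisfy $DL_0\le2\sqrt m+52\,\delta m$. For every deterministic $(k,q)$-method there is a skew operator, bounded by $L_0$ on $S$, for which all returned points have $f\ge1$.*

**Proof.** The first claim follows from $(1+6\delta)(1+12\delta\sqrt m)\le1+26\,\delta\sqrt m$.

We descend the tree by one level per round, starting with the zero matrix $X_0$ of order $qm$. At round $t=1{:}m$, extend the current orthonormal system to $w_1,\dots,w_{qt}$ so that its span contains all points of rounds $1{:}t$. For the vector $u$ of each child of the current node, put

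$$a(u)=(\langle u,w_1\rangle,\dots,\langle u,w_{qt}\rangle,0,\dots,0)\in\mathbb R^{qm}.$$

By Lemma 5.1(b) and induction on $t$, Lemma 5.3 applies to these vectors with $\alpha=9/N$, $X=X_{t-1}$ and $\beta=2\alpha(qm+t-1)$. Move to the child that it supplies, call its vector $u_t$, and set

$$X_t=X_{t-1}+a(u_t)a(u_t)^T,\qquad v_t=u_t-\sum_{i\le qt}\langle u_t,w_i\rangle w_i .$$

If $t\le k$, answer each query $x$ of this round by $M_tx-v_1$.

Let $\sigma$ be the resulting path. Since the $w_i$ are orthonormal,

$$\|V-U_\sigma\|^2=\|X_m\|\le2\alpha(qm+m)\le36qm/N\le\delta^2 .$$

Thus Lemma 5.2 applies. The points of round $t$ are orthogonal to $v_t,\dots,v_m$, so all answers agree with $\Psi_V$. The returned points are orthogonal to $v_m$, so they have $f\ge1$ by (5.3). □

**Corollary 5.5.** *Let $N\ge2$, $q\le2$ and $k+1\le\frac1{200}\min\{\nu^2,(N\nu^2/\ln N)^{1/3},N\}$. Then there are a compact convex set $S\subset\mathbb R^N$ and a number $L$ with the following property. For every deterministic $(k,q)$-method there is a skew operator, bounded by $L$ on $S$, for which all returned points have $f>DL/\nu$.*

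**Proof.** Here $N\ge200m$, so $q+\ln N\le2\ln N$. The number $\delta$ of (5.4) therefore satisfies $\delta m\le\nu/200$. If $\delta\le1/10$, Theorem 5.4 applies, and $DL_0\le0.15\nu+0.26\nu<\nu$.

If $\delta>1/10$, use the classical construction on $S=\sqrt m\,\mathbb B$. Choose $v_t$ as a unit vector orthogonal to $v_1,\dots,v_{t-1}$ and to all points of rounds $1{:}t$, and answer as before. This is possible because $N\ge3m$. Then $|\Psi_V|\le L:=3\sqrt m$ on $S$, and (5.3) with $z^*=Vc^m$ gives $f\ge1$ at the returned points. Finally, $DL=6m<60\,\delta m<\nu$. □

This proves (1.3b). Constant operators on a segment show that $K(N,\nu)\ge1$ for $\nu>2$. In that range, the term $-1$ in (1.3b) costs at most a factor of two.

## 6 Randomized methods

Against a randomized method the operator must be fixed in advance. Choosing a path at random is not enough, since one exact product can identify a matrix from a countable family (cf. [HSE23]). We mask the path by adding a small Gaussian matrix.

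**Theorem 6.1.** *Let $q\ge1$, $0\le k<\nu^2/4-1$ and $p<1$. For all sufficiently large $N$ there are a polytope $S\subset\mathbb R^N$ and a number $L$ with the following property. For every (measurable) randomized $(k,q)$-method there is a skew operator, bounded by $L$ on $S$, for which, with probability at least $p$, all returned points have $f>DL/\nu$.*

**Proof.** (i) *Parameters.* Since $2\sqrt m<\nu$, we can fix $\eta>0$ such that

$$1-2\eta\ge p,\qquad\sqrt{2m}\,(\sqrt2+2\eta)<(1-5\eta)\nu.\tag{6.1}$$

Put $\omega=\eta/(5m)$ and $\theta=16qm^2/\omega^2$. Choose $0<s_1<\dots<s_m$ successively so that

$$3qm\exp\Big(-s_t^2/2+\theta\sum_{r<t}s_r^2\Big)\le(\eta/m)^2,\qquad t=1{:}m.\tag{6.2}$$

None of these numbers depends on $N$, whereas $\delta\to0$ as $N\to\infty$.

(ii) *The set.* We need a tree with one more property.

(c) *For each internal node, each unit vector $w$ and each $t$, the fraction of children whose vector $u$ has $\sqrt N|\langle u,w\rangle|>s_t$ is at most $3\exp(-s_t^2/2)$.*

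For one Gaussian vector $u$, this event has probability at most $2\exp(-s_t^2/2)$, and it is a union of two halfspaces. By the Vapnik–Chervonenkis inequality [DGL96, Chapters 12 and 13], the empirical frequencies of all halfspaces in a sample of size $W$ are within $\zeta$ of their probabilities, except with probability $8(W+1)^{N+1}\exp(-W\zeta^2/32)$. Take $\zeta=\frac12\exp(-s_m^2/2)$. Since $W=N^2$, this bound tends to zero even after multiplication by the number of nodes. Hence for large $N$ some tree satisfies (a), (b) and (c). Fix it, define $S$ by (5.5), and put $L=L_0+2\eta$.

(iii) *The operator.* Draw a path $\sigma$ uniformly, and write $V=U_\sigma=[u_1,\dots,u_m]$. Independently draw a skew matrix $G$ whose entries above the diagonal are independent centered Gaussians with variance $\omega^2/N$. With $M_t$ as in (5.1), let

$$A=M_m+G,\qquad\Psi(x)=Ax-u_1 .$$

We can write $G=\omega(H-H^T)/\sqrt{2N}$ with $H$ standard Gaussian. By the fact quoted in Lemma 5.1, for large $N$ we have $\|G\|\le5\omega=\eta/m$ with probability at least $1-\eta$. In that event Lemma 5.2 and (5.3) give

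$$|\Psi(x)|\le L,\qquad f(x)\ge1-\langle u_m,x\rangle-4\eta\qquad\forall x\in S.\tag{6.3}$$

(iv) *The law of the answers.* Fix the random seed of the method. If the method is undefined for some answers, extend it arbitrarily as a $(k,q)$-method. Construct orthonormal vectors $w_i$ from its points as in Theorem 5.4, adding $q$ of them per round by a fixed rule. Let $\Pi_i$ be the projector on the orthogonal complement of $w_1,\dots,w_i$, and put $\xi_i=\Pi_iAw_i$. Since $A$ is skew,

$$Aw_i=\xi_i-\sum_{l<i}\langle\xi_l,w_i\rangle w_l .$$

Thus the answers of rounds $1{:}t$ are functions of $u_1$ and $\xi_1,\dots,\xi_{qt}$.

Given $\sigma$ and $\xi_1,\dots,\xi_{i-1}$, the vector $\xi_i$ is Gaussian with mean $\Pi_iM_mw_i$ and covariance $(\omega^2/N)\Pi_i$. Indeed, suppose inductively that the compression of $G$ to the range of $\Pi_{i-1}$ is conditionally a skew Gaussian matrix with the original variance. Its law is orthogonally invariant. In a basis beginning with $w_i$, its first column $\Pi_iGw_i$ is therefore independent of the remaining block $\Pi_iG\Pi_i$, which is again skew Gaussian.

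Let $\mathsf P$ denote this joint law of $\sigma$ and the $\xi_i$. Define $\mathsf P'$ in the same way, but with mean $\Pi_iM_tw_i$ when $i$ belongs to round $t$.

(v) *Comparison.* For $t=1{:}m$, let $E_t$ be the event that $\sqrt N|\langle u_j,w_i\rangle|>s_t$ for some $j\ge t$ and some $i$ of round $t$. It is determined by $\sigma$ and the $\xi_i$ of earlier rounds.

Under $\mathsf P'$, the vectors $w_i$ of round $t$ depend only on the first $t-1$ choices of $\sigma$ and on independent noise. For $j\ge t$, the $j$th choice is thus uniform given these vectors and the preceding choices. By (c),

$$\mathsf P'(E_t)\le3qm\exp(-s_t^2/2).$$

Outside $E_r$, since $|u_j|\le2$, each $w_i$ of round $r$ satisfies $|(M_m-M_r)w_i|\le4ms_r/\sqrt N$. For two Gaussian laws with covariance $(\omega^2/N)\Pi_i$ whose means differ by a vector $d$ in the range of $\Pi_i$, the likelihood ratio has second moment $\exp(N|d|^2/\omega^2)$.

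Let $\Lambda_t$ be the density of $\mathsf P$ with respect to $\mathsf P'$ for $\sigma$ and the rounds before $t$. Let $F_t$ be the complement of $\bigcup_{r<t}E_r$. Conditioning successively, from the last answer to the first, gives

$$\mathsf E'[\Lambda_t^2\,1_{F_t}]\le\exp\Big(\theta\sum_{r<t}s_r^2\Big).$$

By the Cauchy–Schwarz inequality and (6.2), $\mathsf P(E_t\cap F_t)\le\eta/m$. Hence $\mathsf P(\bigcup_tE_t)\le\eta$.

(vi) *Conclusion.* Suppose that no $E_t$ occurs. A returned point $x$ lies in the span of $w_1,\dots,w_{qm}$ and has $|x|\le2\sqrt m$. Therefore $|\langle u_m,x\rangle|\le2ms_m\sqrt{q/N}\le\eta$ for large $N$.

By (6.3), with probability at least $1-2\eta$ we have both $\|G\|\le\eta/m$ and $f\ge1-5\eta$ at all returned points. This holds for every seed. By Fubini's theorem, there is one pair $(\sigma,G)$ with $\|G\|\le\eta/m$ for which it holds with probability at least $1-2\eta\ge p$ over the seed. Finally, Lemma 5.2 and (6.1) give $DL/\nu<1-5\eta$ for large $N$. □

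Theorems 3.2 and 6.1 prove (1.2). Since $q$ is arbitrary, evaluating any fixed number of points in parallel does not help in the dimension-free setting.

## 7 Bilinear saddle-point problems

Let $\Phi(y,z)$ be affine in each of its variables, which range over compact convex sets $S_y$ and $S_z$. Assume that $|\Phi'_y|\le L_y$ and $|\Phi'_z|\le L_z$ on $S_y\times S_z$. As in [Kiw92, §6], a call returns $\Phi$, $\Phi'_y$ and $\Phi'_z$ at one point, and $(y,z)$ is an $\epsilon$-saddle-point if

$$\max_{S_z}\Phi(y,\cdot)-\min_{S_y}\Phi(\cdot,z)\le\epsilon.\tag{7.1}$$

The parameter in Kiwiel's estimate is $\nu=\operatorname{diam}(S_y\times S_z)\,(L_y^2+L_z^2)^{1/2}/\epsilon$.

**Theorem 7.1.** (a) *An $\epsilon$-saddle-point can be found deterministically in at most $\min\{\nu^2/4+3/2,\ 11(n\nu^2)^{1/3}+2,\ n+1\}$ calls, where $n$ is the total number of variables.*

(b) *The lower bounds of Corollary 5.5 and Theorem 6.1, under their respective assumptions on $k$, $N$ and the method, hold for finding $\epsilon$-saddle-points in $k$ calls with $S_y=S_z\subset\mathbb R^N$.*

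**Proof.** (a) The operator $\Psi=(\Phi'_y,-\Phi'_z)$ is skew, and

$$\langle\Psi(y',z'),(y,z)-(y',z')\rangle=\Phi(y,z')-\Phi(y',z).$$

Hence $f(y,z)$ is the left side of (7.1), and the results of §§3–4 apply.

(b) Given a skew $\Psi$ bounded by $L$ on $S$, define on $S\times S$

$$\Phi(y,z)=\langle\Psi(z),y-z\rangle=\langle Az,y\rangle+\langle b,y-z\rangle .$$

Then $\Phi'_y=\Psi(z)$ and $\Phi'_z=-\Psi(y)$, so a saddle-point method with $k$ calls is a $(k,2)$-method for $\Psi$. Since $\Phi(y,z)=-\Phi(z,y)$, the left side of (7.1) equals $f(y)+f(z)$. With $L_y=L_z=L$ we have $\epsilon=2DL/\nu$. Thus (7.1) fails whenever both returned points have $f>DL/\nu$. □

## 8 Conclusions

On general feasible sets, the dimension-free order $\nu^2$ of Kiwiel's estimates cannot be improved even for bilinear problems. For those problems the constant 4 can be lowered to $1/4$ when the accuracy is prescribed, and no further. For deterministic methods and monotone affine operators, a better order is available precisely below dimension $\nu^4$, up to a logarithm.

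Our estimates count only calls. The hard polytopes have very many vertices, and the metric of Lemma 4.1 may be costly to compute. Three questions remain open.

1. The bounds (1.3) differ by a factor of order $(\ln N)^{1/3}$ in the middle range.
2. For monotone affine operators that need not be skew, we have only placed the dimension-free constant between $1/4$ and $1/2$.
3. Theorem 6.1 gives no polynomial bound on $N$, so randomization might help in moderate dimensions.

## References

[BSS12] J. Batson, D.A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.

[DaS01] K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, 317–366.

[DGL96] L. Devroye, L. Györfi and G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, New York, 1996.

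[FrW56] M. Frank and P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956) 95–110.

[HSE23] H. Hadiji, S. Sachs, T. van Erven and W.M. Koolen, Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games, arXiv:2304.12768.

[JiM24] R. Jiang and A. Mokhtari, Online learning guided quasi-Newton methods with global non-asymptotic convergence, preprint, 2024.

[Kiw92] K.C. Kiwiel, Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities, Research Report RR-1742, INRIA, 1992; Math. Programming 69 (1995) 89–109.

[KiW60] J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960) 363–366.

[KoS24] G. Kornowski and O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990.

[KOS25] I. Karmarkar, L. O'Carroll and A. Sidford, Solving zero-sum games with fewer matrix-vector products, Proc. FOCS, 2025.

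[KOS26] I. Karmarkar, L. O'Carroll and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347.

[LNN95] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, Math. Programming 69 (1995) 111–147.

[Nem92] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[Nem04] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

[NYu83] A.S. Nemirovskii and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[OuX21] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Programming 185 (2021) 1–35.

[SER18] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc. STOC, 2018; arXiv:1804.01221.

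[SoS99] M.V. Solodov and B.F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999) 59–70.

[WuF26] W. Wu and C. Fang, Randomized matvec lower bounds for simplex-based matrix games, arXiv:2610.02095.

[YJS26] Y. Yao, L.O. Jolaoso, Y. Shehu and J.-C. Yao, Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981.
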